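# Limits of exact algorithms for the layout and resilient design of high-rise water distribution networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Altherr, Leise, Pfetsch and Schmitt design water networks for high-rise buildings by enumerating the $N!$ tree layouts of $N$ pressure zones and by separating scenarios in which $K$ pumps fail. We study how far both steps can be improved in the worst case. For layouts, we consider free, frictionless pipes and one fixed-speed pump type with a positive minimum flow, falling head and strictly concave characteristics, without parallel operation. If its power curve never falls, the problem is solvable in time $2^{O(N)}$. Otherwise, time $2^{\Omega(N\log N)}$ is needed under the Exponential Time Hypothesis, for data encoded in binary. For resilience, we consider one fixed frictionless riser, constant-head pumps and integer data, with all numbers and dimensions at most $n$. For fixed $K\ge2$, the optimal exponent of $n$ lies between $K$ and $K+3$ under the Strong Exponential Time Hypothesis. Without any hypothesis, exact linear formulations need $n^{K-o(1)}$ inequalities in the worst case, even with auxiliary variables.

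**Keywords** Water supply · Network design · Resilience · Pump system · Exponential Time Hypothesis · Extended formulation

## 1 Introduction

The floors of a tall building can be supplied at lower cost if pumps are distributed over a branched pipe network. Altherr et al. (2019) optimize such networks by branch-and-bound. Their method runs through the tree layouts and computes a best pump placement for each. If the network has to withstand $K$ pump failures, violated failure scenarios are added by a polynomial time separation routine.

In their experiments, the solving time grows quickly with the number $N$ of pressure zones and also increases with $K$. Their NP-hardness results leave open how much of this growth is necessary. They exclude neither a $2^{O(N)}$ algorithm for the layout nor, for small integer data and a fixed layout, a running time polynomial in $K$. We address both questions.

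The first contribution is a dichotomy for the layout (Theorem 1). We use one fixed-speed pump type, no parallel pumps, no friction and no pipe cost, as in the strong NP-hardness proof of Altherr et al. For pumps with a positive minimum flow, falling head and strictly concave curves, the complexity depends on whether the power consumption falls anywhere in the operating range. If it does not, time $2^{O(N)}$ suffices. If it does, the Exponential Time Hypothesis (ETH) excludes time $(N!)^{\delta}$ for some $\delta>0$. Enumeration is then optimal up to the constant in the exponent. This lower bound uses numbers with polynomially many bits, and we show that high precision is necessary.

The second contribution shows that resilience is hard even with small numbers and a given layout. For a single riser with a catalog of constant-head pumps, each tolerated failure costs a factor of essentially the instance size. This holds for all algorithms under the Strong Exponential Time Hypothesis (SETH, Theorem 2) and for exact linear formulations unconditionally (Theorem 3). Both bounds are tight up to an additive 3 in the exponent.

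Section 2 reviews related work, and Sect. 3 states the model. Layouts are treated in Sect. 4 and resilience in Sect. 5. In Sect. 6 we apply the dichotomy to the reference pump of Altherr et al., and Sect. 7 concludes.

## 2 Related work

*High-rise water supply* Altherr et al. (2019) prove weak NP-hardness for one zone and strong NP-hardness for one pump type. Müller et al. (2021) treat several load scenarios and validate optimized booster stations experimentally. We are not aware of tight running time bounds for these models.

*Superexponential lower bounds* Packing logarithmically many variables into one object, with a coloring to keep them apart, is known from Cygan et al. (2017). The closest predecessor of our layout bound is by Sato et al. (2026). Under ETH, they exclude time $2^{o(n\log n)}$ for ordering $n$ hydrogen cylinders. Their reduction runs in subexponential time, uses blocks of variables and congruences, and passes through an exact permutation sum problem. Our Lemma 1 is of the same kind. However, it runs in polynomial time, and its unknowns independently take values in a common set, which may have constant size. This gives tight bounds also for a fixed number of pumps. Algorithms for such coefficient sets are studied by Randolph and Węgrzycki (2025).

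*Robust optimization* Failures of $K$ pumps are a form of budgeted uncertainty, cf. Bertsimas and Sim (2003). For shortest paths with time windows, Pessoa et al. (2015) prove strong NP-hardness when the budget is part of the input and give pseudopolynomial algorithms when it is fixed. We determine the growth of the exponent for our problem, in which even the path is fixed. Bounds of this type for bin packing and scheduling are given by Bringmann et al. (2026).

*Extended formulations* We use the rectangle bound of Yannakakis (1991) and the unique disjointness inequalities of Fiorini et al. (2015). Kwan et al. (2022) construct polytopes of very low dimension whose extension complexity nearly equals their number of vertices. Lemma 3 gives a bound of the same quality for a polytope that suits our reduction. Sunflowers have been applied to similar rectangles by Lovett et al. (2022).

## 3 Problem statement and model formulation

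We write $[n]=\{1,\dots,n\}$ and $[n]_0=\{0,\dots,n\}$. All data are rational. The notation $O^*$ hides factors polynomial in the encoding length.

### 3.1 Optimization model

We recall the model of Altherr et al. (2019) for fixed-speed pumps. The inlet $0$ and the zones $1,\dots,N$ have elevations $0=z_0<z_1<\dots<z_N$. Zone $v$ has demand $D_v>0$. A *layout* assigns to each zone $v$ a parent $u<v$. The flow on the arc $(u,v)$ is the total demand in the subtree of $v$.

A pump type has an interval $I$ of admissible flows, a quadratic head curve $\Delta H(q)$ and a cubic cost $c(q)$. The cost is the price plus the weighted power consumption. A *design* consists of a layout and, for each arc, a pipe diameter and a series of pump groups. On each arc there is at most one group per type, consisting of at most $M$ parallel pumps that share the flow equally.

A design is *feasible* if all flows are admissible and, for each zone $v$, the pump heads on the path to $v$ minus the friction losses sum to at least $z_v$. For $K\ge1$, it is *$K$-resilient* if these heads can also be reached for a given fraction $\Gamma\in(0,1]$ of the demands after any failure of at most $K$ pumps. Failed pumps are bypassed, and intact ones may be switched off. For $K=0$ we only require feasibility. The objective is the total cost of pumps and pipes.

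### 3.2 Complexity assumptions

ETH states that 3-SAT with $n$ variables cannot be solved in time $O^*(2^{\delta n})$ for some $\delta>0$. SETH implies that CNF-SAT cannot be solved in time $O^*(2^{(1-\varepsilon)n})$ for any $\varepsilon>0$, see Impagliazzo and Paturi (2001).

An *exact system* consists of equations $\sum_{v\in e}\xi_v=1$ with $1\le|e|\le3$ in $n$ binary variables. Each variable occurs in at least one and at most $d$ equations. Under ETH there are constants $d$ and $\delta_0>0$ such that solvability cannot be decided in time $O^*(2^{\delta_0n})$.

Indeed, the corresponding statement for 3-SAT with bounded occurrences follows from the sparsification lemma of Impagliazzo et al. (2001). We then apply the usual reduction to the one-in-three problem of Schaefer (1978). It adds $x+\bar x=1$ for each variable and replaces each clause $x\vee y\vee z$ by
$$\bar x+\xi_1+\xi_2=1,\qquad \xi_2+y+\xi_3=1,\qquad \xi_3+\xi_4+\bar z=1$$
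with four new variables. We fix $d$ from now on.

### 3.3 Data of bounded precision

As a benchmark, we combine the subset recursion of Dreyfus and Wagner (1971) with the failure recursion of Altherr et al. (2019).

**Proposition 1** *Suppose that all heads and friction losses that can occur are integers, and that their absolute values sum to at most $W$ along any path. For fixed $K$ and $M$, an optimal $K$-resilient design can be computed in time $O^*(3^N(2W+1)^{K+2})$.*

***Proof*** The *profile* of a node lists its net head in regular operation and, for each $\kappa\in[K]_0$, its worst net head $\eta_\kappa$ at reduced flow under at most $\kappa$ failures. There are at most $(2W+1)^{K+2}$ profiles. A pipe subtracts its friction losses. A group whose best head after $l$ failures is $h(l)$ adds its regular head to the first entry and replaces $\eta_\kappa$ by $\min_l(\eta_{\kappa-l}+h(l))$.

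Let $F(u,S,\eta)$ be the least cost of supplying $S\subseteq\{u+1,\dots,N\}$ from node $u$ with profile $\eta$. Define $G(u,S,\eta)$ in the same way, but allow only one arc to leave $u$. Then $F(u,\emptyset,\eta)=0$ and
$$F(u,S,\eta)=\min_{\emptyset\ne S'\subseteq S}\big(G(u,S',\eta)+F(u,S\setminus S',\eta)\big).$$
The single arc must end in $v=\min S$ and carry the demand of $S$. Hence $G(u,S,\cdot)$ is obtained from $F(v,S\setminus\{v\},\cdot)$ by discarding the profiles that are insufficient for $v$ and then optimizing over the pump groups and the diameter, one at a time. The optimum is $F(0,[N],0)$. □

## 4 Complexity of the layout

Throughout this section $K=0$ and $M=1$. Pipes have no cost, friction or flow limit. The catalog consists of one pump type, which is not part of the input. We call it *regular* if $I=[\underline q,\overline q]$ with $0<\underline q<\overline q$ and
$$\Delta H>0,\qquad \Delta H'<0,\qquad \Delta H''<0,\qquad c>0,\qquad c''<0\qquad\text{on } I.$$
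The *layout problem* asks whether there is a feasible design within a given budget. Enumeration solves it in time $O^*(N!\,2^N)$.

**Theorem 1** *Fix a regular pump type.*

*(a) If $c$ is nondecreasing on $I$, the layout problem can be solved in time $O^*(2^{O(N)})$.*

*(b) Otherwise, ETH implies that there is $\delta>0$ such that it cannot be solved in time $O^*((N!)^\delta)$. Moreover, for each sufficiently large constant $P$, the variant allowing at most $P$ pumps cannot be solved in time $O^*(P^{\delta N})$.*

*(c) If each connection may be given its own nonnegative price, the lower bounds in (b) hold for every regular pump type.*

### 4.1 Pumps with nondecreasing power

We call a zone a *host* if its entering arc carries a pump. A host is *terminal* if no other host is among its descendants.

Reattaching each zone to its nearest proper ancestor that is a host, or to $0$ if there is none, preserves all pump flows and heads. We may therefore assume that all non-hosts are leaves. In particular, designs with at most $P$ pumps can be enumerated in time $O^*((P+1)^N)$ for fixed $P$. Thus the second bound in (b) is also tight up to the constant in the exponent.

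***Proof of Theorem 1(a)*** Among the optimal designs in which all non-hosts are leaves, choose one with the smallest sum of node depths. Let $\eta(u)$ be the total pump head on the path to $u$.

Let $v$ be a non-host child of a non-terminal host $u$, and let $u'$ be the parent of $u$. If $z_v\le\eta(u')$, we can reattach $v$ to $u'$. The only pump flow that changes is the one entering $u$. It decreases, but remains at least $\underline q$, because $u$ feeds another pump. No head decreases and the cost does not increase, which contradicts our choice. Hence
$$\eta(u')<z_v\le\eta(u).\tag{1}$$

Consider a *branch*, i.e., the subtree of a child of $0$. This child is a host, since elevations are positive. The terminal hosts of the branch serve disjoint sets of zones, so there are at most $\rho=\lfloor\overline q/\underline q\rfloor$ of them. The hosts of the branch thus split into at most $\rho$ directed paths, each ending in a terminal host. For each zone of the branch, record

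- the path that contains it or, for a non-host, its parent;
- whether it is a host, a child of a terminal host, or another non-host;
- for a host, whether it has non-host children, and for a non-host, whether it is the lowest non-host child of its parent.

Record also the parent of the first host of each path.

These data determine the branch. On each path the hosts appear in increasing order. By (1), the non-host children of its non-terminal hosts appear in increasing order as well, and the last item identifies their blocks and parents. It therefore suffices to test $(6\rho+1)^NN^\rho$ candidates and to keep the cheapest feasible branch for each set of zones. Different branches do not interact, so a cheapest partition of $[N]$ into branches is found by a subset recursion in time $O^*(3^N)$. □

### 4.2 Compression to a single equation

For the lower bound, each zone has to encode many variables. The next lemma achieves this for a linear equation. The concavity of the sequence $b$ is needed later to realize it by flows.

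**Lemma 1** *Given an exact system with $n$ variables and an integer $2\le\ell\le\frac12\log_2n$, one can compute in polynomial time an integer $a_0$, positive integers $a_1,\dots,a_\nu$ and integers $0=b_0<b_1<\dots<b_J$ with nonincreasing differences, such that $\nu=O(n/\ell)$, $J\le2^\ell\ell^{O(1)}$, and the system is solvable if and only if*
$$\sum_{i\in[\nu]}a_ix_i=a_0,\qquad x_1,\dots,x_\nu\in\{b_1,\dots,b_J\}\tag{2}$$
*is solvable.*

***Proof*** *Words.* Color the at most $dn$ equations with $L=\ell^3$ colors, using each color at most $R=\lceil dn/L\rceil$ times. The *signature* $\sigma(v)$ of a variable is the set of colors of its equations. There are at most $L^d$ signatures, and each color lies in the signature of at most $3R$ variables. A *word* is a nonempty set of at most $\ell$ variables with pairwise disjoint signatures. Its *pattern* is the set of these signatures.

We partition the variables into words in phases. Each phase greedily builds a maximal word from the unused variables. If it has size $\ell$, we take words of its pattern until one of its signatures is used up. This happens at most $L^d$ times. If the word is smaller, every unused variable has one of its at most $d\ell$ colors. Then at most $3d\ell R$ variables remain, and we make each of them a word.

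We obtain $O(n/\ell)$ words with $\theta\le2L^d$ distinct patterns. Each pattern belongs to at most $3R$ words, since these words share a color.

*Values.* Assign distinct primes $p_\gamma$ to the colors and $p_\tau$ to the patterns, all larger than $2\theta+1$ and of size $\ell^{O(1)}$. Number the pairs $(\tau,\alpha)$, where $\tau$ is a pattern and $\alpha\colon\tau\to\{0,1\}$, by $j=1,\dots,J-1$. Thus $J\le\theta2^\ell+1$. For the pair with number $j$ we require
$$\begin{aligned}
b_j&\equiv\alpha(\sigma)\pmod{p_\gamma}&&\text{for }\sigma\in\tau,\ \gamma\in\sigma,\\
b_j&\equiv0\pmod{p_\tau},\\
b_j&\not\equiv0,-1\pmod{p_{\tau'}}&&\text{for }\tau'\ne\tau.
\end{aligned}$$
By the Chinese remainder theorem, the first two lines define a residue class modulo a product of at most $d\ell+1$ primes. Among $2\theta$ consecutive members of this class, each $\tau'\ne\tau$ excludes at most two, so one member remains.

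Let $G=2^{O(\ell\log\ell)}$ be $2\theta$ times the largest of these moduli. We can then choose
$$Gj(2J-j)\le b_j<Gj(2J-j)+G,\qquad j\in[J-1],$$
and set $b_J=b_{J-1}+1$. For $j<J$, the difference $b_j-b_{j-1}$ lies strictly between $G(2J-2j)$ and $G(2J-2j+2)$. Hence the differences are positive and decreasing. Moreover, $b_J=2^{O(\ell\log\ell)}$, and no $p_\tau$ divides $b_J$.

*Congruences.* Introduce an unknown $x_w\in\{b_1,\dots,b_J\}$ for each word $w$, and let $w(v)$ be the word containing $v$. Consider
$$\begin{aligned}
x_w&\equiv0\pmod{p_\tau}&&\text{for each word $w$ of pattern }\tau,\\
\sum_{v\in e}x_{w(v)}-1&\equiv0\pmod{p_\gamma}&&\text{for each equation $e$ of color }\gamma.
\end{aligned}\tag{3}$$
The first line says precisely that $x_w$ belongs to a pair $(\tau,\alpha)$ with the pattern of $w$. This choice corresponds to the assignment $\xi_v=\alpha(\sigma(v))$ for $v\in w$. Since $p_\gamma>3$, the second line then says that $\xi$ satisfies $e$. Thus (3) is solvable if and only if the exact system is.

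*One equation.* Each prime occurs in at most $3R$ congruences. We distribute the congruences over $3R$ batches, each with distinct primes. The congruences $\lambda_p(x)\equiv0\pmod p$ of a batch all hold if and only if $\sum_p\lambda_p(x)/p$ is an integer. This sum lies in $[0,2^\kappa)$ for some $\kappa=O(\ell\log\ell)$. Because $b_J-1$ and $b_J$ are both allowed values, it is an integer if and only if
$$\sum_p\frac{\lambda_p(x)}p+\sum_{k=0}^{\kappa-1}2^k(y_k-b_J)=0\tag{4}$$
for some $y_0,\dots,y_{\kappa-1}\in\{b_1,\dots,b_J\}$. Over all batches, this adds only $3R\kappa=O(n/\ell)$ unknowns.

After clearing denominators, the equations (4) read $F_1=\dots=F_{3R}=0$. All unknowns have nonnegative integer coefficients, and each has a positive one somewhere. Take an integer $U$ larger than every possible $|F_r|$. Then the equations are equivalent to $\sum_rU^rF_r=0$, which has the form (2). All numbers have polynomial length. □

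### 4.3 Pumps with falling power

The idea is to let each unknown choose where a zone is attached to a main riser. If the power falls with the flow, attaching a zone higher reduces both the cost and the head at the top. The budget and the head requirement together then enforce an equation.

***Proof of Theorem 1(b) and (c)*** For (b), fix a rational $q_0$ in the interior of $I$ with $c'(q_0)<0$. Apply Lemma 1 and put $m=2J+1$.

*Zones.* The building has *riser zones* $1,\dots,2J$, followed by *side zones* $u_i,u_i'$ for $i\in[\nu]$ and a top zone $N=2J+2\nu+1$. For a small $\varepsilon>0$ fixed below, the demands are
$$D_N=q_0,\qquad D_v=\varepsilon^3s_v+\varepsilon^4r_v+\varepsilon^5t_v\quad(v<N).$$
Let $\beta_j=b_j-b_{j-1}$ for $j\in[J]$, let $\beta_j=0$ for $j>J$, and let $B=2m+1$. We use the nonnegative integers
$$(s_v,r_v,t_v)=\begin{cases}(\beta_j-\beta_{j+1},\,0,\,B^j)&\text{for }v=j\in[2J],\\(0,\,a_i,\,B^{2J+i})&\text{for }v\in\{u_i,u_i'\}.\end{cases}$$
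For $v<N$ we set $z_v=v\,\Delta H(q_0)/(2N)$.

*Head and cost.* Suppose that a design has exactly $m$ pumps, all on the path to $N$. Let $\pi_v$ be the number of pumps on the path to $v$. Let $S_k,R_k,T_k$ be the sums of $s_v,r_v,t_v$ over all $v<N$ with $\pi_v\ge k$. The $k$-th pump carries the flow $Q_k=q_0+\varepsilon^3S_k+\varepsilon^4R_k+\varepsilon^5T_k$. Define the integers
$$E_3=\sum_vs_v\pi_v,\quad E_4=\sum_vr_v\pi_v,\quad E_5=\sum_vt_v\pi_v,\quad E_6=\sum_kS_k^2,\quad E_7=2\sum_kS_kR_k,$$
and, for $g\in\{\Delta H,c\}$,
$$\Phi_g(E)=mg(q_0)+g'(q_0)\big(\varepsilon^3E_3+\varepsilon^4E_4+\varepsilon^5E_5\big)+\tfrac12g''(q_0)\big(\varepsilon^6E_6+\varepsilon^7E_7\big).$$
Expanding the polynomial $g$ at $q_0$ gives, for $\varepsilon\le1$,
$$\Big|\sum_{k\in[m]}g(Q_k)-\Phi_g(E)\Big|\le X\varepsilon^8.\tag{5}$$
Here $X$ can be any number exceeding a suitable constant times $m\big(\sum_v(s_v+r_v+t_v)\big)^3$.

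The intended designs satisfy
$$\pi_j=j\quad(j\in[2J]),\qquad\pi_{u_i}+\pi_{u_i'}=2J\quad(i\in[\nu]).\tag{6}$$
These conditions determine $E_3,\dots,E_6$. Call the resulting values $E_3^*,\dots,E_6^*$. They also give $S_k=\beta_k$ and therefore
$$E_7=2\sum_{i\in[\nu]}a_i(b_{j_i}+b_J),\qquad j_i=\min\{\pi_{u_i},\pi_{u_i'}\}\le J.\tag{7}$$
Put $E_7^*=2(a_0+b_J\sum_{i\in[\nu]}a_i)$.

Choose an integer $X$ of polynomial length that satisfies (5) and also bounds $N$, all $|E_i^*|$ and all possible $E_i$. Let $\varepsilon=\gamma/X$, where $\gamma>0$ is a sufficiently small rational constant depending only on the pump and $q_0$. Finally, set
$$z_N=\Phi_{\Delta H}(E^*)-X\varepsilon^8,\qquad\text{budget}=\Phi_c(E^*)+X\varepsilon^8.$$

*From a solution to a design.* Let $x_i=b_{j_i}$ solve (2). Use the path $0,1,\dots,2J,N$ with a pump on each arc. Attach $u_i$ to $j_i$ and $u_i'$ to $2J-j_i$. All pump flows lie in $[q_0,q_0+X\varepsilon^3]\subseteq I$, and the first pump suffices for every zone below $N$. Since $E=E^*$, inequality (5) shows that the design is feasible and within the budget.

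*From a design to a solution.* Take a feasible design within the budget. The zones below $N$ have total demand at most $X\varepsilon^3<\underline q$, so all pumps lie on the path to $N$. Each has head $\Delta H(q_0)+O(X\varepsilon^3)$ and cost $c(q_0)+O(X\varepsilon^3)$. As $NX\varepsilon^3\le\gamma^3$, fewer than $m$ pumps cannot reach $z_N$, and more than $m$ exceed the budget. Thus (5) applies.

Suppose that $E\ne E^*$, and let $i$ be the first index at which they differ. For both choices of $g$,
$$\Phi_g(E)-\Phi_g(E^*)=-\alpha_g\varepsilon^i(E_i-E_i^*)+O(X\varepsilon^{i+1}),$$
where $\alpha_g>0$ equals $-g'(q_0)$ or $-g''(q_0)/2$. Since $X\varepsilon=\gamma$, the two differences have the same sign and exceed $2X\varepsilon^8$ in absolute value. By (5), the top zone lacks head if they are negative, and the budget is exceeded if they are positive. Hence $E=E^*$.

Comparing the digits of $E_5$ and $E_5^*$ in base $B$ gives (6). Every $j_i$ is at least $1$, because all elevations are positive. By (7), the values $x_i=b_{j_i}$ solve (2).

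*Running time.* We have $N=O(n/\ell)$. For $\ell=\lfloor\frac12\log_2n\rfloor$ this gives $N!=2^{O(n)}$. For a large constant $P$ we take $\ell=\lfloor\frac12\log_2P\rfloor$. Then $m\le P$ and $P^N=2^{O(n)}$ for $n\ge P$, with a constant independent of $P$. In both cases, a sufficiently small $\delta$ would contradict ETH by Sect. 3.2. This proves (b).

*Connection prices.* For (c), use the same building with any rational $q_0$ in the interior of $I$. Allow only the arcs of the path $0,1,\dots,2J,N$ and the arcs from riser zones to side zones, by pricing all others above the budget. A feasible design needs a pump on each of the $m$ path arcs. Therefore $\pi_j=j$ on the riser, and $\pi_v$ is the parent of $v$ for each side zone $v$.

Each $E_i$ is now a constant plus a sum of terms that depend on the parent of a single side zone. Hence we can price the arcs entering side zones so that the total pipe cost is $\Phi_{\Delta H}(E)-\Phi_c(E)+C_0$ for a constant $C_0$. Each side zone has exactly one entering arc, so a shift makes these prices nonnegative. The path arcs are free. The total cost is then within $X\varepsilon^8$ of $\Phi_{\Delta H}(E)+C_0$. With the budget $\Phi_{\Delta H}(E^*)+C_0+X\varepsilon^8$, both directions follow as before. □

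## 5 Complexity of resilience

We now fix the layout, as the branch-and-bound method does at each of its leaves. A *riser instance* uses the path $0,1,\dots,N$ with unit demands, free frictionless pipes and $M=1$. Each pump type has a price, consumes no power, and delivers a constant head for all flows between $0$ and its capacity. Elevations, heads, capacities and prices are positive integers. The *size* $n$ is the maximum of these numbers, $N$ and the number of types.

A *placement* is given by one binary variable for each arc and type. For a collection of pumps, let $f$ be the sum of their heads after deleting the $K$ largest. This value does not decrease when pumps are added. For every $\Gamma$, a placement that respects the capacities is $K$-resilient if and only if $f\ge z_v$ holds for the pumps on the path to each zone $v$.

**Proposition 2** *For fixed $K$, riser instances can be solved with $O(n^{K+3})$ arithmetic operations. The convex hull of their $K$-resilient placements is a projection of a polytope with $O(n^{K+3})$ inequalities.*

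***Proof*** Set the at most $n^2$ variables from the bottom up. Store the $K$ largest heads so far and the sum of the others, capped at $n$. After each arc, discard the states that are insufficient for its upper zone. Resilient placements are then the source–sink paths of an acyclic graph with $O(n^{K+3})$ arcs. A shortest path solves the problem, and the unit flow polytope gives the formulation. □

### 5.1 Spare pumps as memory

The $K$ strongest pumps do not count towards $f$. The head of such a pump starts to count only when it is displaced by a stronger pump further up. These pumps can therefore act as a queue holding $K$ numbers.

To make this precise, consider a *program* with inputs $g_1,\dots,g_K\in[u-1]_0$, states $[w-1]_0$, transition tables $\varphi_1,\dots,\varphi_R$ with $R\ge K$, and a nonempty set $F$ of accepting states. It reads its inputs cyclically:
$$g_{j+K}=g_j,\qquad s_0=0,\qquad s_j=\varphi_j(s_{j-1},g_j).$$
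It accepts if $s_R\in F$.

**Lemma 2** *From a program one can construct a riser instance of size $O(R^3wu)$ and a number $C^*$, in time near-linear in this bound, with the following properties.*

*(i) Every $K$-resilient placement costs at least $C^*$.*

*(ii) Each $K$-resilient placement of cost $C^*$ determines an accepted input, and every accepted input arises in this way.*

*(iii) On these placements, the indicator of $s_j=s$ is a sum of placement variables, for each $j\in[R]$ and each state $s$.*

***Proof*** *Construction.* The pump types are divided into $T=2K+2R+2$ stages, each of which is *small* or *large*. A type is given by its stage and a pair $(r,\delta)$ from Table 1.

**Table 1** Pump types, where $g$ ranges over $[u-1]_0$ and $s$ over $[w-1]_0$

| Stage | Kind | Pairs $(r,\delta)$ |
|---|---|---|
| $1,\dots,K$ | large | $(0,0)$ |
| $K+1$ | small | $(0,0)$ |
| $K+1+i$ for $i\in[K]$ | large | $(0,-wg)$ |
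| $2K+2j$ for $j\in[R]$ | small | $(s,\ \varphi_j(s,g)+wg-s)$ |
| $2K+2j+1$ for $j\in[R]$ | large | $(s+wg,\ -wg)$ |
| $T$ | small | $(s,-s)$ with $s\in F$ |

Put $B=2wu$, $A=T(T+1)B$ and $C=T(T+2)B$. Note that $0\le r<B/2$ and $|\delta|<B/2$. Let $h_t=A$ for small stages and $h_t=A+tB$ for large ones. Let $I_t$ be $[t]$ without its last $K$ large stages, so that $I_t=\emptyset$ for $t\le K$. Define
$$Z_t=\sum_{i\in I_t}h_i,\qquad\mu_t=|\{i\in[T]:t\in I_{i-1}\}|,\qquad C^*=C\sum_{t=K+1}^Tt.$$
The type $(r,\delta)$ of stage $t$ has head $h_t+\delta$, *level* $Z_{t-1}+r$ and price
$$C\min\{T+1-t,\,T-K\}+(\mu_t\delta-r).\tag{8}$$
The last bracket has absolute value at most $TB$.

The zone elevations are the distinct positive levels and $Z_T$. A type of level $z_v$ has capacity $N-v$. It can thus be installed exactly on the arcs above node $v$, and it only helps zones strictly above its level. Since $Z_{t+1}-Z_t\ge A$ for $t\ge K$, the levels increase from stage to stage from stage $K+1$ on, and they are all below $Z_T$. The size of the instance is $O(T^3B)$.

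*Tight sequences.* Consider a sequence of pumps with one pair $(r_t,\delta_t)$ from each stage. Large pumps are stronger than small ones, and later large pumps are stronger than earlier ones. Hence the first $t$ pumps have
$$f=Z_t+\sigma_t,\qquad\text{where }\sigma_t=\sum_{i\in I_t}\delta_i.$$
By (8), the price of the sequence is
$$C^*+\sum_{t\in[T]}(\sigma_{t-1}-r_t).\tag{9}$$
We call the sequence *tight* if $r_t=\sigma_{t-1}$ for all $t$.

We claim that tight sequences correspond to accepted inputs. The stages $K+1+i$ choose arbitrary values $g_i$, and $\sigma_t=0$ for $t\le2K+1$. Assume inductively that $\sigma=s_{j-1}$ before stage $2K+2j$, and that the last $K$ large pumps have the $\delta$-values $-wg_j,\dots,-wg_{j+K-1}$.

Tightness forces the small stage to use $s=s_{j-1}$ and some $g$. This gives $\sigma=\varphi_j(s_{j-1},g)+wg$. The following large stage must then use $s=\varphi_j(s_{j-1},g)$ and the same $g$. It displaces the oldest of the $K$ large pumps, so that
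$$\sigma=\varphi_j(s_{j-1},g)+w(g-g_j).$$
The next stage only offers $r\in[w-1]_0$, which forces $g=g_j$. Thus $\sigma=s_j$, and the induction continues. The last stage can be completed if and only if $s_R\in F$, and then $\sigma_T=0$. Conversely, these choices give a tight sequence for every accepted input.

*From tight sequences to placements.* Install each pump of a tight sequence on the arc leaving the node at its level. Given a zone $v$, take the least $t$ with $Z_t+\sigma_t\ge z_v$, which exists since $\sigma_T=0$. For $i\le t$, pump $i$ has level $Z_{i-1}+\sigma_{i-1}<z_v$. The first $t$ pumps therefore lie on the path to $v$, and $f\ge z_v$. So the placement is $K$-resilient, and it costs $C^*$ by (9).

*From placements to tight sequences.* In a $K$-resilient placement, let $n_t$ be the number of pumps from the stages up to $t$. For $t\ge K+1$, consider the zone at the lowest level of stage $t+1$, or the top zone if $t=T$. Its elevation is at least $(t-K)A$, and only the stages up to $t$ can help it. All heads are at most $A+(T+1)B$, and
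$$(t-K-1)\big(A+(T+1)B\big)<(t-K)A.$$
Hence $n_t\ge t$.

Let $e=\sum_{t=K+1}^T(n_t-t)$. The first terms in (8) sum to $C^*+Ce$, and there are at most $T+e$ pumps. If $e\ge1$, the cost is at least $C^*+Ce-(T+e)TB>C^*$.

If $e=0$, each stage after $K+1$ contributes exactly one pump. The first $K+1$ stages contribute $K+1$ pumps. Zone $1$ needs all of them on the first arc, so their types are distinct because $M=1$. We thus have one pump per stage. For $t\ge K+2$, only the first $t-1$ pumps can help the zone at the level of pump $t$. This gives $r_t\le\sigma_{t-1}$, and for smaller $t$ both sides vanish. By (9), the cost is at least $C^*$, with equality only for a tight sequence.

This proves (i) and (ii). Finally, the type chosen in stage $2K+2j+1$ has $s=s_j$, which gives (iii). □

### 5.2 Running time

With Lemma 2, a riser can test one clause per pass through the queue.

**Theorem 2** *Let $K\ge2$ and $0<\varepsilon<1$ be fixed. Under SETH, the minimum cost of a $K$-resilient placement for riser instances of size $n$ cannot be computed in time $O(n^{K-\varepsilon})$. If $K$ is part of the input, the problem is strongly NP-hard.*

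***Proof*** Take a CNF formula with $\nu$ variables and $m$ clauses, where we may assume that $K$ divides $\nu$. Split the variables into $K$ equal blocks, whose assignments are the inputs. Thus $u=2^{\nu/K}$.

The program reads all inputs once per clause. Three states suffice: the current clause is not yet satisfied, it is satisfied, or an earlier clause has failed. Lemma 2 yields an instance of size $O(K^3m^32^{\nu/K})$ whose optimum is $C^*$ if and only if the formula is satisfiable. Time $O(n^{K-\varepsilon})$ would therefore solve CNF-SAT in time $O^*(2^{(1-\varepsilon/K)\nu})$. For $K=\nu$, the size is polynomial, which proves the second claim. □

### 5.3 Size of linear formulations

The *extension complexity* of a polytope is the least number of inequalities describing a polyhedron that projects onto it. It does not increase when passing to a face or a linear image.

We use the following result of Yannakakis (1991). Take finitely many points of a polytope of extension complexity $s$ and finitely many affine functions that are nonnegative on it. Then the positive entries of the matrix of function values can be covered by $s+1$ *rectangles*, i.e., submatrices with only positive entries.

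For $y\in[U]^k$, consider the vector of the indicators of $(y_a,y_b)=(\alpha,\beta)$, over all $a<b$ and $\alpha,\beta\in[U]$. Let $P_{k,U}$ be the convex hull of these vectors.

**Lemma 3** *Let $k,U\ge2$ and $\rho=\lceil3k^2\ln U\rceil$. The extension complexity $s$ of $P_{k,U}$ satisfies*
$$s+1\ge\frac{U^k}{4\,(k!\,\rho^k+1)}.$$

***Proof*** Identify $y$ with the set $\{(a,y_a):a\in[k]\}$. For $Z\subseteq[k]\times[U]$, the expression $(1-|y\cap Z|)^2$ is an affine function of the vector of $y$, and it is nonnegative on $P_{k,U}$. Hence all disjoint pairs $(y,Z)$ are covered by $s+1$ rectangles, none of which contains a pair with $|y\cap Z|=1$.

Let $Z$ contain each element independently with probability $1/k$. Give a disjoint pair $(y,Z)$ the probability of $Z$ as its weight. The total weight is $U^k(1-1/k)^k\ge U^k/4$. It suffices to show that a rectangle $Y\times\mathcal Z$ covers weight at most $k!\rho^k+1$.

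By Erdős and Rado (1960), any family of more than $k!(\rho-1)^k$ sets of size $k$ contains a sunflower with $\rho$ members. These sets share a core, and their remaining parts, the petals, are nonempty and pairwise disjoint. Thus $Y$ splits into such sunflowers and at most $k!\rho^k$ further sets. Each further set contributes weight at most $1$.

Let $y$ belong to one of the sunflowers, and let $Z\in\mathcal Z$ be disjoint from $y$. Then $Z$ misses the core, so it meets no petal in exactly one element. A random $Z$ meets a petal of size $j$ exactly once with probability $(j/k)(1-1/k)^{j-1}\ge1/(3k)$, independently for different petals. Therefore $y$ contributes at most $(1-1/(3k))^\rho\le U^{-k}$. All sunflowers together contribute at most $1$. □

**Theorem 3** *For every fixed $K\ge1$, there are riser instances of arbitrarily large size $n$ for which the convex hull of the $K$-resilient placements has extension complexity at least $n^{K-o(1)}$.*

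***Proof*** For an integer $\ell\ge2$, let $U=2^\ell$, $u=2^{\ell^2}$ and $k=K\ell$. Each input consists of $\ell$ blocks of $\ell$ bits, so the $K$ inputs together form a vector $y\in[U]^k$.

The program makes one pass for each pair $a<b$, during which it copies $y_a$ and $y_b$ into its state. It accepts every input. Thus $w=U^2$ and $R=K\binom k2$, and Lemma 2 gives an instance of size $n=2^{\ell^2+O(\ell)}$.

By (i), the placements of cost $C^*$ span a face of the convex hull. By (ii) and (iii), this face maps linearly onto $P_{k,U}$. Lemma 3 gives the lower bound $2^{K\ell^2-O(\ell\log\ell)}=n^{K-o(1)}$. □

## 6 Application examples

At full speed, the reference pump of Altherr et al. (2019, Sect. 6.1) has the head and power curves
$$\Delta H(q)=-0.35q^2+0.37q+47.97,\qquad p(q)=-0.66q^3+1.15q^2+125.73q+276.78.$$
Rounded to three decimals, its operating range is $I=[0.730,\,8.548]$. For any positive energy price, this pump is regular.

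Its power peaks at $q\approx8.571$, just outside $I$. Theorem 1(a) therefore applies, although the base $6\rho+1=67$ from our proof is too large for practical use. Extending the range to $8.58$, a change of less than $0.4\%$, moves the pump to case (b).

Case (b) also applies on the original range if the efficiency is taken to be constant, as in the energy analysis of Altherr et al. (2019, Sect. 6.3). The power is then proportional to $q\,\Delta H(q)$, which is strictly concave on $I$ and falls from $q\approx7.12$ on. With individual connection prices, the unchanged pump is hard by Theorem 1(c).

## 7 Conclusion

Under ETH, the enumeration of layouts can in general be improved only by a constant factor in the exponent. For one regular pump type with free, frictionless pipes, this barrier occurs exactly when the power curve falls within the operating range. It relies on high precision, since small integer heads allow a $3^N$ recursion.

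Resilience remains hard for small integers and a single riser, provided that the catalog is part of the input. Although a violated failure scenario can be found in polynomial time, the exponent of any exact linear formulation grows like $K$. Under SETH, so does the exponent of any exact algorithm.

Two cases remain open. One is the layout problem for nondecreasing power curves with pipe costs proportional to length. The other is whether the bounds for resilience persist for a catalog of constant size.
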